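\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathsf G}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Strategic Repayment at Fixed Concentration:\\
The Limiting Equilibrium Set and Where It Breaks Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When interbank exposures are sampled at a fixed Dirichlet concentration
\(\gamma\), each bank keeps a few large counterparties and the graphon need
not predict repayment. We study the settlement game of \citet{ek1,ek2} in this
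regime for arbitrary bounded kernels, without contraction or uniqueness. An
equation for the distribution of repayment replaces the graphon equation.
Above an explicit spectral threshold \(\gamma_*\), the set of approximate
equilibria converges almost surely to the whole solution set, unstable
solutions included, and isolated solutions of nonzero index are limits of
exact equilibria. The threshold is attained. In a family of economies with
\(\gamma_*=3\), the characterisation fails for some member at every
\(\gamma<3\). At every \(\gamma>0\), if the sampler respects the zeros of the
kernel, the least and greatest exact equilibria converge to the extremal
solutions at all but countably many liquidity levels.
\par\medskip
{\small (JEL C72, D85, E42, G21)\par
\textit{Keywords:} financial networks, payment freezes, sparse networks,
equilibrium multiplicity, distributional fixed points.}
\end{abstract}

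\section{Introduction}
A bank with ten important debtors is no better diversified because the
banking system is large. The Dirichlet sampler of \citet{ek2} has this feature
when its concentration \(\gamma\) is held fixed. Each debtor then has roughly
\(\gamma+1\) effective creditors at every large network size. The
core--periphery stress test in that paper is run in this regime, but the
equilibrium convergence theorems require \(\gamma\to\infty\). At fixed
\(\gamma\), the limiting repayment rate is derived for an acyclic economy of
three blocks, which has a single equilibrium.

Which self-fulfilling freezes can occur when exposures stay concentrated and
obligations form cycles? A natural calculation treats the repayments of a
bank's debtors as independent draws and asks that the bank's response
reproduce their distribution. This gives a distributional equation, usually
with several solutions when feedback is strong. The calculation could mislead
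in two ways. An unstable solution might have no counterpart in a finite
network. Conversely, an equilibrium is selected after the network is drawn,
so it might exploit the realised links and solve no such equation.

We show that neither happens when
\[
 \gamma>\gamma_*=\rho(H)-1 .
\]
Here \(H\) is the liability operator weighted by \((1+\nu)^2\), and \(1+\nu\)
is the fall in early payments per pound of missed receipts at an interior
choice. For every bounded kernel, Theorem~\ref{thm:set} identifies the limits
of approximate equilibria with the solutions of the equation. Each solution
also determines who withholds payment, up to a vanishing average error.
Theorem~\ref{thm:exact} gives exact equilibria near every isolated solution of
nonzero index. The condition is much weaker than stability of aggregate
feedback. It holds for every kernel once \(\gamma>(1+\|\nu\|_\infty)^2-1\), and
it holds at every \(\gamma>0\) for mechanical clearing.

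The threshold cannot be lowered in general. Theorem~\ref{thm:sharp} treats a
family with \(\nu=1\) and \(\gamma_*=3\). For each \(\gamma<3\), every realised
network has, at some small dispersion of opening liquidity, an exact
equilibrium a fixed distance from all solutions. The least and greatest
equilibria are more robust. Theorem~\ref{thm:extreme} gives their limits at
every concentration, under a support condition on the sampler and outside a
countable set of liquidity levels.

\paragraph{Related literature.}
The game adds precautionary reserves to the clearing model of \citet{en}.
Graphon approximations of network games rely on individual links becoming
negligible \citep{po,rp,ek2}. For sparse networks, \citet{nt} prove
convergence of Nash equilibria under contraction. \citet{aw} prove convergence
of equilibrium distributions under contraction, or for monotone nonexpansive
responses whose lower and upper iterations coalesce. Both papers allow more
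general graph sequences than we do, and in both the limit is a single law.
\citet{flo} give conditions under which recursions on directed random graphs
approach the attracting solution of a distributional equation. See \citet{ab}
for such equations. For binary default cascades, \citet{acm} obtain convergence
to a least fixed point under a stability condition. Our main result concerns
the entire equilibrium set of a game with continuous actions and several
limits.

Three ideas in the proofs have precedents. Counting fixed points by moments is
familiar for random Boolean networks, recently studied by \citet{mtbd}.
Combining a weak second-moment bound with concentration is due to
\citet{frieze}. A Jacobian determinant governs the Kac--Rice count of
equilibria in dense Gaussian systems \citep{wt,fk}. We bound a regularised
determinant simultaneously for every pattern of interior banks. This controls
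all approximate equilibria, with no density assumption on receipts and no
margin at the payment caps.

\section{The sampled settlement game}

\subsection{Best responses and sampling}
Types lie in \(I=[0,1]\), and all primitives are Borel. Obligations \(\bar p\)
vanish outside a set \(A\) of positive measure. On \(A\) they are bounded above
and away from zero. Opening liquidity \(e\), the reserve target \(h\) and the
reserve sensitivity \(\nu\ge0\) are bounded. The kernel \(P\ge0\) is bounded and
satisfies \(\int_IP(x,y)\,dy=1\), with \(x\) the debtor. Rows outside \(A\) carry
no money, and we set them to one. Define
\[
 (g,a,b)=\Big(\frac{e-h}{\bar p},\frac{1+\nu}{\bar p},\frac{\nu}{\bar p}\Big)
 \ \text{on }A,\qquad (g,a,b)=(-1,0,0)\ \text{off }A .
\]
Draw \(n\) independent uniform types and sort them as \(x_1\le\dots\le x_n\).
A subscript \(i\) denotes evaluation at \(x_i\). The types determine mean shares
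\(w_{ij}\ge0\), with \(w_{ii}=0\) and unit row sums, such that
\begin{equation}
 \max_{i\ne j}|nw_{ij}-P(x_i,x_j)|\longrightarrow0\quad\text{almost surely}.
 \label{eq:weights}
\end{equation}
The Sparsemax weights of \citet[Lemma~16]{ek2}, with uniform inactive rows,
satisfy \eqref{eq:weights} when \(P\) is the sharpened kernel \(P_\tau\). Given
the types, the rows of \(\Pi\) are independent and
\(\Pi_{i\cdot}\sim\operatorname{Dirichlet}(\gamma w_{i\cdot})\). The
concentration \(\gamma\in(0,\infty)\) does not depend on \(n\).

If banks repay the fractions \(s\in[0,1]^n\) early, the best response derived in
\citet[Proposition~1]{ek2} is
\begin{equation}
 B_n(s)_j=\clip\U_j(s),\qquad
 \U_j(s)=g_j+\sum_i\bar p_i\Pi_{ij}(a_js_i-b_j),
 \label{eq:response}
\end{equation}
where \(\clip\) projects onto \([0,1]\). Equilibria are fixed points of \(B_n\).
The least and greatest are denoted by \(s_n^-\) and \(s_n^+\). Write
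\(\|s\|_q=(n^{-1}\sum_i|s_i|^q)^{1/q}\). An \emph{\(\epsilon\)-equilibrium}
satisfies \(\|s-B_n(s)\|_1\le\epsilon\). The profile \(B_n(s)\) is then an exact
equilibrium after an average change of order \(\epsilon\) in opening liquidity.

\subsection{Repayment laws}
A \emph{repayment law} is a measurable family \(\lambda=(\lambda_y)_{y\in I}\)
of probability measures on \([0,1]\), identified up to null sets of types. With
\(W_1\) the Wasserstein distance, put
\[
 d(\lambda,\lambda')=\int_IW_1(\lambda_y,\lambda'_y)\,dy,\qquad
 d_+(\lambda,\lambda')=\int_I\!\int_0^1
 \big[\lambda_y(u,1]-\lambda'_y(u,1]\big]_+\,du\,dy .
\]
The excess \(d_+\) satisfies the triangle inequality and is at most \(d\). It
vanishes exactly when \(\lambda\le\lambda'\) in stochastic order at almost
every type.

Place bank \(i\) on \(((i-1)/n,i/n]\). Divide the banks into
\(\lfloor\sqrt n\rfloor\) consecutive \emph{groups} whose sizes differ by at
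most one. Let \(\G\) average a vector or function within groups. Let
\(\lambda[s]_y\) be the empirical distribution of \(s\) in the group containing
\(y\). Convergence of \(\lambda[s_n]\) in \(d\) implies convergence of the joint
distribution of types and repayments, and of the aggregate repayment rate.

\subsection{The distributional equation}
Let \(\mu_\gamma(dv)=\gamma v^{-1}(1-v)^{\gamma-1}dv\) on \((0,1)\). This is the
exposure intensity found in the acyclic example of \citet[Theorem~13]{ek2}.
Its first two moments are \(1\) and \(1/(\gamma+1)\). Given a law \(\lambda\)
and a creditor type \(y\), take a Poisson process of triples \((x,v,s)\) with
intensity \(P(x,y)\,dx\,\mu_\gamma(dv)\,\lambda_x(ds)\). Each triple records a
debtor's type, the share it owes to this creditor and its repayment. Set
\begin{equation}
 Z_y=g(y)+\sum_{(x,v,s)}v\,\bar p(x)\big(a(y)s-b(y)\big),\qquad
 (T\lambda)_y=\text{law of }\clip Z_y .
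 \label{eq:T}
\end{equation}
The \emph{solutions} are the elements of
\(\mathcal E_\gamma=\{\lambda:T\lambda=\lambda\}\). By Lemma~\ref{lem:T}, this
set is compact and has a least element \(\lambda^-\) and a greatest element
\(\lambda^+\).

A change in debtors' repayments with mean zero and variance profile \(f\)
changes \(Z_y\) by a variable of variance \((Hf)(y)/(\gamma+1)\), where
\begin{equation}
 (Hf)(y)=a(y)^2\int_IP(x,y)\bar p(x)^2f(x)\,dx,\qquad \gamma_*=\rho(H)-1,
 \label{eq:H}
\end{equation}
and \(\rho\) is the spectral radius on \(L^2(I)\). On \(L^2(A)\), \(H\) is similar
to \(f\mapsto(1+\nu)^2\int_AP(x,\cdot)f(x)\,dx\). Row normalisation gives
\(\gamma_*\le(1+\|\nu\|_\infty)^2-1\). Thus \(\gamma>\gamma_*\) says that
idiosyncratic changes die out. Common changes may still be amplified.

\section{Which equilibria survive at fixed concentration?}

\subsection{Convergence of the equilibrium set}
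Let \(\mathcal E_{n,\epsilon}\) be the set of laws \(\lambda[s]\) of the
\(\epsilon\)-equilibria, and let \(d_{\mathrm H}\) be Hausdorff distance for \(d\).

\begin{theorem}[The limiting equilibrium set]
\label{thm:set}
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] For any fixed \(\gamma>0\) and every \(\epsilon>0\),
\(\sup_{\lambda\in\mathcal E_\gamma}d(\lambda,\mathcal E_{n,\epsilon})\to0\).
\item[(ii)] Suppose \(\gamma>\gamma_*\). For every \(\eta>0\) there is a
deterministic \(\epsilon>0\) such that, for all large \(n\), every
\(\epsilon\)-equilibrium has \(d(\lambda[s],\mathcal E_\gamma)\le\eta\). Hence
\[
 \lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\
 d_{\mathrm H}(\mathcal E_{n,\epsilon},\mathcal E_\gamma)=0 .
\]
\item[(iii)] Suppose \(\gamma>\gamma_*\). If \(s_n,s_n'\) are
\(\epsilon_n\)-equilibria with \(\epsilon_n\to0\) and
\(\|\G s_n-\G s_n'\|_1\to0\), then \(\|s_n-s_n'\|_1\to0\).
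\end{enumerate}
\end{theorem}

Part (ii) covers every exact equilibrium, however it is selected from the
realised network. By part (iii), each solution corresponds to a single cluster
of approximate equilibria. Given the network, group repayment rates determine
individual repayments up to a vanishing average error.

The proof gives each profile a weight, namely the probability that a noisy,
rounded best response returns that profile. Relabelling creditors shows that
profiles inconsistent with \eqref{eq:T} have exponentially small total weight.
The weight near an approximate equilibrium is bounded below through a
determinant. When \(\gamma>\gamma_*\), it is too large to be part of that
exponentially small total.

\subsection{Exact equilibria}
For a profile \(0\le m\le1\), let \(C_m\lambda\) translate each \(\lambda_y\) to
have mean \(m(y)\). Formula \eqref{eq:T} also applies to these translated laws.

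\begin{theorem}[Exact counterparts of solutions]
\label{thm:exact}
Suppose \(\gamma>\gamma_*\). The equation \(\lambda=TC_m\lambda\) has a unique
solution \(\lambda^m\). Let \(\Theta(m)\) be the mean profile of
\(\lambda^{\clip m}\). Then \(\Theta\) is continuous on \(L^2(I)\) with relatively
compact range, and \(m\mapsto\lambda^m\) is a bijection from its fixed points to
\(\mathcal E_\gamma\).

Let \(\Omega\subset L^2(I)\) be bounded and open, with no fixed point on its
boundary and with Leray--Schauder degree \(\deg(\Id-\Theta,\Omega,0)\ne0\).
Almost surely, for all large \(n\), some exact equilibrium has
\(\G s_n\in\Omega\). In particular, if \(m\) is an isolated fixed point of nonzero
index, there are exact equilibria with \(\lambda[s_n]\to\lambda^m\).
\end{theorem}

If the kernel and marks are constant on finitely many blocks, the degree is
that of a map with one coordinate per block. With a single block, the condition
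is a sign change of the scalar function \(\Theta(m)-m\). Both directions of
crossing qualify, so unstable intermediate freezes are included.

\subsection{The least and greatest equilibria}
Say that the sampler \emph{respects zeros} if, almost surely for all large
\(n\), \(w_{ij}=0\) whenever \(P(x_i,x_j)=0\). This holds if \(P\) is positive. It
also holds for weights proportional to \(P(x_i,x_j)\), as when \(\tau=1\) or when
the kernel is sharpened before sampling. Let \(\lambda_c^\pm\) be the extremal
solutions when opening liquidity is \(e+c\bar p\).

\begin{theorem}[Extremal equilibria at every concentration]
\label{thm:extreme}
Fix any \(\gamma>0\).
\begin{enumerate}
\item[(i)] Almost surely, \(d_+(\lambda^-,\lambda[s_n^-])\to0\) and
\(d_+(\lambda[s_n^+],\lambda^+)\to0\).
\item[(ii)] Suppose the sampler respects zeros. If
\(\lambda_c^-\to\lambda^-\) as \(c\downarrow0\), then
\(\lambda[s_n^-]\to\lambda^-\) almost surely. If \(\lambda_c^+\to\lambda^+\) as
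\(c\uparrow0\), then \(\lambda[s_n^+]\to\lambda^+\) almost surely. Both continuity
conditions hold in the economy with liquidity \(e+c_0\bar p\) for all but
countably many \(c_0\).
\end{enumerate}
\end{theorem}

Part (i) is the usual bracket from finitely many rounds of best responses, as
in \citet{aw}. Part (ii) must also exclude a cascade that starts at a vanishing
fraction of banks and becomes visible only after an unbounded number of rounds.

\section{When the distributional equation fails}
\label{sec:fail}
Take \(A=I\), \(P=1\), \(\bar p=1\) and \(\nu=1\), so that \(\gamma_*=3\). Let
\(\xi=1\) on \([0,1/2]\) and \(\xi=-1\) elsewhere. Set \(e-h=(1+\sigma\xi)/2\). The
parameter \(\sigma\) moves opening liquidity from one half of the banks to the
other. Write \(\mathcal E_\gamma(\sigma)\) for the solution set.
Theorem~\ref{thm:set} applies to every \(\sigma\) when \(\gamma>3\).

\begin{theorem}[The threshold is attained]
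\label{thm:sharp}
For each \(\gamma\in(0,3)\) there is \(r_0>0\) such that the following hold for
every \(r\in(0,r_0]\).
\begin{enumerate}
\item[(i)] For every \(n\) and every realised network, there are
\(\sigma\in[-r,r]\) and an exact equilibrium \(s\) at \(\sigma\) with
\(d(\lambda[s],\mathcal E_\gamma(\sigma))\ge r^2/4\).
\item[(ii)] The conclusion of Theorem~\ref{thm:set}(ii) is false for at least
one fixed \(\sigma\in[-r,r]\).
\end{enumerate}
\end{theorem}

At \(\sigma=0\), half repayment by every bank is an equilibrium on every
network. For \(\gamma<3\), independent deviations from it are amplified, so the
distributional equation has no solution with small positive dispersion. The
Borsuk--Ulam theorem nevertheless forces finite equilibria into that region.
Their repayments cannot be treated as independent of the exposures.

\section{Concentration and stress testing}
Let \(B\) be the graphon response, obtained by replacing \(Z_y\) in \eqref{eq:T}
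by its mean. The index of a graphon equilibrium refers to \(B\circ\clip\) on
\(L^2(I)\).

\begin{corollary}[Diffuse and concentrated exposures]
\label{cor:ends}
\leavevmode
\begin{enumerate}
\item[(i)] Let \(s^\star\) be an isolated graphon equilibrium of nonzero index
and let \(\eta>0\). For every sufficiently large fixed \(\gamma\), almost surely
all large networks have an exact equilibrium whose step profile is within
\(\eta\) of \(s^\star\) in \(L^1\).
\item[(ii)] In every economy,
\(\limsup_n\|s_n^+-s_n^-\|_1\le d(\lambda^+,\lambda^-)\) almost surely, and the
right side tends to zero as \(\gamma\downarrow0\).
\end{enumerate}
\end{corollary}

A graphon freeze of nonzero index therefore survives approximately with a
bounded effective number of counterparties. When almost all of each bank's debt
is owed to one creditor, repayment may be low, but the choice of equilibrium
has almost no aggregate effect.

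The threshold is modest in the calibrations of \citet{ek2}. The four-block
coexistence economy has \(\gamma_*=(43/20)^2(9/10)-1\simeq3.16\) and is simulated
at \(\gamma=12\). The core--periphery economy at \(\tau=1/5\) has
\(\gamma_*=(2.55)^2(13/15)-1\simeq4.64\) and is simulated at
\(\gamma\in\{8,16,32\}\). All these concentrations exceed the threshold, although
both graphons have several equilibria.

\section{Conclusion}
Above \(\gamma_*\), one distributional equation describes all limits of
approximate equilibria in a sampled network. Below it, a stress test can still
use the extremal solutions under the conditions of Theorem~\ref{thm:extreme},
but the equation can miss equilibria between them. We do not characterise those
additional equilibria or the full set at \(\gamma=\gamma_*\). Nor do we claim
that the threshold is necessary in every economy.

\appendix
\numberwithin{equation}{section}
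\section{Proofs}

For a fixed bounded Borel function on \(I\) or \(I^2\), the step function of its
values at the sorted types converges to it in \(L^1\) almost surely
\citep[Lemma~17 and proof of Theorem~5]{ek2}. We condition on types for which
\eqref{eq:weights} holds and this convergence holds for \(P\) and the countably
many marks used below. Constants \(C\) depend only on the economy and \(\gamma\).

Two extensions are convenient. Inputs to \(B_n\) and \(T\) may take values in
\([-1,2]\). We also allow a bounded \emph{ceiling} mark \(k\), replacing \(\U_j\) by
\(\U_j\wedge k_j\) and \(Z_y\) by \(Z_y\wedge k(y)\) before clipping. The game
itself has \(k=1\). Other ceilings occur only in Section~\ref{app:extreme}.

Rows sum to one, so \(B_n\) is \(C\)-Lipschitz in \(\|\cdot\|_1\). Replacing one row
changes \(B_n(s)\) by at most \(C/n\) in that norm, for every \(s\). If a function
\(F\) of the independent rows changes by at most \(C/n\) with each row, the
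bounded-differences inequality \citep{mcd} gives a constant \(C_0\) with
\begin{equation}
 \E e^{tn(F-\E F)}\le e^{C_0t^2n},\qquad
 \Pr(|F-\E F|\ge\eta)\le2e^{-\eta^2n/(4C_0)} .
 \label{eq:mcd}
\end{equation}
Also \(d(\lambda[s],\lambda[s'])\le\|s-s'\|_1\), with equality when the two
vectors are ordered in the same way within each group.

\subsection{The limit map and a grouped network}

\begin{lemma}[The limit map]
\label{lem:T}
The map \(T\) preserves stochastic order, is \(C\)-Lipschitz for \(d\) and has
relatively compact range. The set \(\mathcal E_\gamma\) is compact, and
\(d(\lambda_n,T\lambda_n)\to0\) implies \(d(\lambda_n,\mathcal E_\gamma)\to0\).
Iterates from zero and from full repayment converge to the least and greatest
solutions.
\end{lemma}

\begin{proof}
Use the same points \((x,v)\) for two input laws and couple the repayments by
quantiles. This gives the order property and
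\(\E|Z_y-Z_y'|\le Cd(\lambda,\lambda')\). With
\(\Phi(t)=\int(e^{\mathrm itv}-1)\mu_\gamma(dv)\),
\begin{equation}
 \E e^{\mathrm itZ_y}=\exp\Big(\mathrm itg(y)+\iint P(x,y)\,
 \Phi\big(t\bar p(x)(a(y)s-b(y))\big)\lambda_x(ds)\,dx\Big).
 \label{eq:cf}
\end{equation}
Any sequence of measures \(\lambda_{n,x}(ds)\,dx\) has a weakly convergent
subsequence. The first marginal is fixed, so integrals converge for bounded
functions that are measurable in \(x\) and continuous in \(s\). By \eqref{eq:cf},
each \(Z_y\) converges in law along the subsequence. Bounded convergence shows
that \(T\lambda_n\) converges in \(d\). The other claims follow from this
compactness, continuity and monotonicity.
\end{proof}

Average each of \(\bar p,g,a,b,k\) within groups, and average \(w_{ij}\) over each
pair of groups. Denote the averages by hats. Let \(\widehat\Pi\) have independent
\(\operatorname{Dirichlet}(\gamma\hat w_{i\cdot})\) rows, with loops allowed, and
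define \(\widehat\U\) and \(\widehat B\) as in \eqref{eq:response}. The averaged
marks and the kernel \(n\hat w_{ij}\) are uniformly bounded for large \(n\). They
converge in \(L^1\) to the original marks and to \(P\).

Let \(\mathfrak S\) consist of the permutations preserving every group.
Permuting the columns of \(\widehat\Pi\) by \(\pi\in\mathfrak S\), with the rows left
in place, preserves its law and replaces \(\widehat B(s)\) by \(\pi\widehat B(s)\).
It therefore leaves unchanged the \emph{defect}
\[
 \Delta(s)=d\big(\lambda[\widehat B(s)],T\lambda[s]\big).
\]
The defect is \(C\)-Lipschitz in \(s\) and satisfies \eqref{eq:mcd}.

\begin{lemma}[Grouping and one round of responses]
\label{lem:group}
\textup{(a)} The two networks can be coupled so that, almost surely,
\[
 \frac1n\sum_j\sup_{s\in[-1,2]^n}
 \big|\U_j(s)\wedge k_j-\widehat\U_j(s)\wedge\hat k_j\big|\to0 .
\]
\textup{(b)} \(\sup_{s\in[-1,2]^n}\E\Delta(s)\to0\).
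\end{lemma}

\begin{proof}
(a) A Dirichlet row has the form \(\sum_lV_l\delta_{J_l}\). The law of the weights
\((V_l)\) depends only on \(\gamma\), and the \(J_l\) are independent draws from the
mean row, independent of the weights \citep{seth}. Use common weights and
couple the draws maximally. Then
\(\E\sum_{ij}|\Pi_{ij}-\widehat\Pi_{ij}|\le\sum_{ij}|w_{ij}-\hat w_{ij}|=o(n)\).
The sum in (a) is at most
\[
 \sum_j\big(|g_j-\hat g_j|+|k_j-\hat k_j|\big)
 +C\sum_{ij}\Big(|\Pi_{ij}-\widehat\Pi_{ij}|
 +\widehat\Pi_{ij}\big(|\bar p_i-\hat p_i|+|a_j-\hat a_j|+|b_j-\hat b_j|\big)\Big).
\]
This has mean \(o(n)\), and the rows contribute independent bounded terms.
Hoeffding's inequality and Borel--Cantelli give the claim.

(b) Within a group \(J\), the variables \(\widehat B(s)_j\) have a common law. Let
\(\widetilde\lambda\) be the family of these laws. The share
\(\sum_{j\in J}\widehat\Pi_{ij}\) is at most one and has mean at most \(C|J|/n\).
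By the Efron--Stein inequality, the group average of a \(1\)-Lipschitz function
of \(\widehat B(s)_j\) has variance at most \(C/|J|\). Such functions, normalised
to vanish at zero, form a totally bounded set on \([0,1]\). Hence
\(\E d(\lambda[\widehat B(s)],\widetilde\lambda)\to0\) uniformly in \(s\).

The beta moments and the moments of \(\mu_\gamma\) are
\begin{equation}
 \E\widehat\Pi_{ij}^{\,r}=\hat w_{ij}\prod_{l=1}^{r-1}
 \frac{\gamma\hat w_{ij}+l}{\gamma+l},\qquad
 \int v^r\mu_\gamma(dv)=\prod_{l=1}^{r-1}\frac l{\gamma+l}.
 \label{eq:beta}
\end{equation}
Thus \(\E e^{\mathrm it\widehat\Pi_{ij}}=1+\hat w_{ij}(\Phi(t)+o(1))\) uniformly for
bounded \(t\). Multiply over the rows. Up to \(o(1)\), the characteristic function
of \(\widehat\U_j(s)\) is \eqref{eq:cf} with input \(\lambda[s]\) and averaged
primitives. Since \(\Phi\) is \(1\)-Lipschitz and \(\Phi(0)=0\), restoring the
original primitives changes it by at most \(|t|\epsilon_n(y)\). Here
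\(\epsilon_n\to0\) in \(L^1\) and does not depend on \(s\). Both indices have bounded
first absolute moments. Along any subsequence on which \(\epsilon_n\to0\) and
\(\hat k\to k\) almost everywhere, tightness and the continuity theorem give
\(W_1(\widetilde\lambda_y,(T\lambda[s_n])_y)\to0\) for almost every \(y\) and every
choice of \(s_n\). Bounded convergence completes the proof.
\end{proof}

Part (b) concerns profiles chosen before the network. The next lemma handles
profiles chosen afterwards. Fix a finite alphabet \(\mathcal X\). A \emph{rule}
consists of a deterministic map \(\mathsf s:\mathcal X^n\to[-1,2]^n\) and
transition probabilities
\[
 q(z,z')=\prod_jq_j\big(z'_j\mid z,\widehat\Pi_{\cdot j}\big),\qquad z,z'\in\mathcal X^n,
\]
where the kernel \(q_j\) is the same for all \(j\) in a group.

\begin{lemma}[Relabelling creditors]
\label{lem:relabel}
Fix \(t>0\), and for each \(n\) a deterministic collection of \(e^{o(n)}\) rules.
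Almost surely, for all large \(n\), every rule in the collection satisfies
\[
 \sum_{z\in\mathcal X^n}q(z,z)\,e^{tn\Delta(\mathsf s(z))}\le e^{2C_0t^2n}.
\]
\end{lemma}

\begin{proof}
Permuting columns shows that \(\E[q(z,z')e^{tn\Delta(\mathsf s(z))}]\) is the same for
all \(z'\) in the orbit \(\mathfrak Sz\). Since \(q(z,\cdot)\) is a probability,
\[
 \E\big[q(z,z)e^{tn\Delta(\mathsf s(z))}\big]
 \le\frac{\E e^{tn\Delta(\mathsf s(z))}}{|\mathfrak Sz|}
 \le\frac{e^{C_0t^2n+o(n)}}{|\mathfrak Sz|}
\]
by \eqref{eq:mcd} and Lemma~\ref{lem:group}(b). The sum of \(1/|\mathfrak Sz|\)
over \(z\) is the number of orbits, which is at most
\((n+1)^{|\mathcal X|\sqrt n}=e^{o(n)}\). Apply Markov's inequality, a union bound
and Borel--Cantelli.
\end{proof}

\subsection{Every solution is realised}

\begin{proof}[Proof of Theorem~\ref{thm:set}(i)]
Fix \(\lambda\in\mathcal E_\gamma\) and \(\eta>0\). Average \(\lambda\) within groups,
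round repayments to a finite grid \(\mathcal X\) of mesh at most \(\eta/2\), and round
the frequencies. For large \(n\) this gives an orbit
\(\mathcal O\subset\mathcal X^n\) with \(d(\lambda[z],\lambda)\le\eta\) for
\(z\in\mathcal O\). Let \(\Gamma(z)\) be a point of \(\mathcal O\) nearest to
\(\widehat B(z)\). Since \(T\lambda=\lambda\),
\[
 \|\Gamma(z)-\widehat B(z)\|_1=d\big(\lambda[z],\lambda[\widehat B(z)]\big)
 \le C\eta+\Delta(z).
\]
Draw \(\pi\) uniformly from \(\mathfrak S\), independently of \(\widehat\Pi\). Let \(N\)
count the \(z\in\mathcal O\) with \(\Delta(z)\le\eta\) and \(\pi\Gamma(z)=z\). Given
\(\widehat\Pi\), the last event has probability \(1/|\mathcal O|\). By
Lemma~\ref{lem:group}(b), \(\E N\ge1/2\) for large \(n\).

For a pair \((z,z')\), the probability that \(\pi\) sends \((\Gamma(z),\Gamma(z'))\) to
\((z,z')\) is at most the reciprocal of the size of the orbit of \((z,z')\). So
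\(\E N^2\) is at most the number of orbits in \((\mathcal X^2)^n\), which is
\(e^{o(n)}\). Cauchy--Schwarz gives \(\Pr(N>0)\ge e^{-o(n)}\).

If \(N>0\), the map \(\pi\widehat B\) has a \(C\eta\)-equilibrium in \(\mathcal O\). This
map has the law of \(\widehat B\). Hence
\(F=\min_{z\in\mathcal O}\|z-\widehat B(z)\|_1\) satisfies
\(\Pr(F\le C\eta)\ge e^{-o(n)}\). By \eqref{eq:mcd}, \(\E F\le C\eta+o(1)\), and then
\(\limsup F\le C\eta\) almost surely. Lemma~\ref{lem:group}(a) transfers the bound
to \(B_n\). Apply this to finite \(\eta\)-nets of \(\mathcal E_\gamma\) along a sequence
\(\eta\downarrow0\).
\end{proof}

\subsection{No other equilibria occur above the threshold}
Let \(K_{ji}=\hat a_j\hat p_i\widehat\Pi_{ij}\) be the linear part of \(\widehat\U\).

\begin{lemma}[A uniform determinant bound]
\label{lem:det}
Suppose \(\gamma>\gamma_*\). There is a constant \(C_1\) with the following property.
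For each \(\kappa\in(0,1)\) and all large \(n\), with probability at least \(3/4\),
\[
 \|Kf\|_2\le C_1\|f\|_4,\qquad
 \log\det\big((\Id-KD)^\top(\Id-KD)+\kappa^2\Id\big)\le C_1\kappa n
\]
for every vector \(f\) and every diagonal matrix \(D\) with entries in \(\{0,1\}\).
\end{lemma}

\begin{proof}
For a set \(S\) of distinct directed edges, the Dirichlet moment formula gives
\begin{equation}
 \E\prod_{(i,j)\in S}\widehat\Pi_{ij}\le\prod_{(i,j)\in S}\hat w_{ij}\le(C/n)^{|S|}.
 \label{eq:edges}
\end{equation}
Repeating an edge can only lower the product. In particular
\(\E\|K\mathbf1\|_3^3\le C\). H\"older's inequality gives
\((Kf)_j^4\le(K\mathbf1)_j^3(Kf^4)_j\), and the column sums of \(K\) are bounded.
Thus \(\|Kf\|_2^2\le C\|K\mathbf1\|_3^{3/2}\|f\|_4^2\). Markov's inequality gives the
first bound with probability at least \(7/8\).

Write \(|X|^2=n^{-1}\tr X^\top X\). Expand \(n|K^r|^2\) over pairs of directed walks of
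length \(r\) with common endpoints. By \eqref{eq:edges}, a pattern with \(v\) vertices
and \(l\) distinct directed edges contributes \(O(n^{v-l})\) in expectation. The
pattern is connected, so this is \(O(1)\) unless it is an oriented tree. In a tree
the two walks coincide and are simple, so they use distinct rows. By
\eqref{eq:beta} and the \(L^1\) convergence of the primitives,
\[
 \E|K^r|^2\longrightarrow(\gamma+1)^{-r}\int_IH^r\mathbf1\qquad\text{for each }r.
\]
Choose \(\varrho<1\) with \(\varrho^2>\rho(H)/(\gamma+1)\). These limits, multiplied by
\(\varrho^{-2r}\), have a finite sum. Choose \(\ell\) with \(\varrho^\ell\le\kappa^2\)
and apply Markov's inequality to \(\sum_{r\le\ell+1}\varrho^{-2r}|K^r|^2\). For large
\(n\), with probability at least \(7/8\), we have \(|K^r|\le C\varrho^r\) for all
\(r\le\ell+1\). The constant does not depend on \(\ell\). The matrix \(N=KD\) obeys the
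same bounds, because \(0\le N\le K\) entrywise.

For \(u\in[0,1]\) put
\[
 M=\Id-uN,\qquad W=(M^\top M+\kappa^2\Id)^{-1},\qquad S=\sum_{r<\ell}(uN)^r,\qquad
 \phi(u)=-\frac1{2n}\log\det W .
\]
Then \(\Id=MS+(uN)^\ell=SM+(uN)^\ell\) and \(|S|,|SN|\le C\). In operator norm,
\(\|\kappa^2W\|\le1\) and \(\|MW\|=\|WM^\top\|\le1/(2\kappa)\). Therefore
\[
 |\kappa^2W|=\big|(SM+(uN)^\ell)\kappa^2W\big|\le\kappa|S|/2+|N^\ell|\le C\kappa .
\]
Since \(WM^\top=S-\kappa^2WS+WM^\top(uN)^\ell\),
\[
 \phi'(u)=-\frac1n\tr(WM^\top N)
 \le-\frac1n\tr(SN)+|\kappa^2W|\,|SN|+\frac{|N^{\ell+1}|}{2\kappa}\le C\kappa .
\]
Here \(\tr(SN)\ge0\) because all entries are nonnegative. Finally
\(\phi(0)\le\kappa^2/2\), so \(\phi(1)\le C\kappa\).
\end{proof}

An \emph{offset} is a vector \(o\in[-1,1]^n\) that is constant on groups.
Nonzero offsets are needed only for Theorem~\ref{thm:exact}.

\begin{proposition}[Approximate equilibria satisfy the equation]
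\label{prop:core}
Suppose \(\gamma>\gamma_*\). For every \(\eta>0\) there is \(\epsilon>0\) such that, almost
surely for all large \(n\), every \(s\in[0,1]^n\) and every offset \(o\) satisfy
\[
 \|s-B_n(s+o)\|_1\le\epsilon\quad\Longrightarrow\quad
 d\big(\lambda[s],T\lambda[s+o]\big)<\eta .
\]
\end{proposition}

\begin{proof}
We first prove the implication for \(\widehat B\), with probability at least \(2/3\).
The parameters \(t,\kappa,R,\beta,\epsilon\) are chosen in that order and do not depend
on \(n\). We take \(R\ge1/\kappa\) and \(\epsilon\le\beta<1/4\). Rounding an offset to
multiples of \(1/n\) changes the residual and the defect by \(O(1/n)\). It therefore
suffices to bound the defect for the \(e^{o(n)}\) rounded offsets, at residual
\(2\epsilon\).

\emph{Step 1: an upper bound on total weight.}
Put \(L=\lceil1/\beta\rceil\) and \(\theta_l=(\beta/2)^l\) for \(1\le l\le L\). For
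\(\theta=\theta_l\), choose a Borel map \(Q:\mathbb R\to[0,1]\) with finitely many values
such that
\[
 Q(u)=0\ \text{ for }u<\theta,\qquad Q(u)=1\ \text{ for }u>1-\theta,\qquad
 |Q(u)-u|\le\beta\theta\ \text{ otherwise}.
\]
Set \(\omega=\theta/R\) and let \(\varphi\) be the \(N(0,\omega^2\Id)\) density on
\(\mathbb R^n\). Consider the rule that adds this noise to \(\widehat\U(z+o)\) and applies
\(Q\) to each coordinate, with \(\mathsf s(z)=z+o\). Lemma~\ref{lem:relabel} gives, with
probability tending to one, for all \(l\) and all rounded offsets,
\begin{equation}
 \mathcal J:=\int_{\mathbb R^n}\varphi\big(u-\widehat\U(Q(u)+o)\big)\,
 e^{tn\Delta(Q(u)+o)}\,du\le e^{2C_0t^2n}.
 \label{eq:upper}
\end{equation}
Fix a network satisfying these bounds and those of Lemma~\ref{lem:det}.

\emph{Step 2: a scale at which the response is nearly linear.}
Suppose \(\|s-\widehat B(s+o)\|_1\le2\epsilon\). Put \(u^0=\widehat\U(s+o)\),
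\(s^0=\clip u^0\) and \(\zeta_j=\min\{s_j^0,1-s_j^0\}\). The intervals
\((\beta\theta_l,2\theta_l]\) are disjoint. Choose \(\theta=\theta_l\) so that at most \(n/L\)
of the \(\zeta_j\) lie in its interval, and call those banks exceptional. Let
\(D_{jj}=\mathbf1\{\zeta_j>2\theta\}\) and \(M=\Id-KD\). Draw
\[
 Y\sim N\big(0,\ \omega^2(M^\top M+\kappa^2\Id)^{-1}\big),\qquad\text{and put}\qquad
 V=Q(u^0+Y)-s^0-DY .
\]
Expectations in Steps 2 and 3 are over \(Y\). Each \(Y_j\) has variance at most
\(\omega^2/\kappa^2\), and \(\E\|MY\|_2^2\le\omega^2\).

Always \(|V_j|\le\theta+2|Y_j|\). If \(j\) is not exceptional and \(|Y_j|<\theta/2\), then
\(|V_j|\le\beta\theta\). Indeed, when \(\zeta_j>2\theta\) the perturbed index stays in
\((\theta,1-\theta)\). When \(\zeta_j\le\beta\theta\), \(Q\) returns the endpoint nearest to
\(s_j^0\). With \(\chi\) the absolute value of a standard normal variable,
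\[
 \E\|V/\omega\|_4^4\le(\beta R)^4+\beta\,\E(R+2\chi/\kappa)^4
 +\E\big[(R+2\chi/\kappa)^4;\ \chi\ge\kappa R/2\big].
\]
Take \(R\) large and then \(\beta\) small so that this is at most \(\kappa^4\). Take
\(\epsilon\) with \((2\epsilon)^{1/4}\le\kappa\theta_L/R\). Then
\(\|s^0-s\|_4\le\kappa\omega\).

\emph{Step 3: a lower bound on the weight near \(s\).}
At \(u=u^0+Y\) the argument of \(\varphi\) in \eqref{eq:upper} equals
\(MY-K(s^0-s+V)\). By Lemma~\ref{lem:det}, its expected squared \(\|\cdot\|_2\) norm is at
most \(\omega^2(1+2C_1\kappa)^2\). Write \(\mathcal J\) as an expectation under the law of
\(u^0+Y\) and apply Jensen's inequality to the logarithm. The formula for Gaussian
entropy gives
\begin{align*}
 \frac1n\log\mathcal J
 &\ge\frac12-\frac1{2n}\log\det(M^\top M+\kappa^2\Id)-\frac{(1+2C_1\kappa)^2}2
 +t\,\E\Delta\big(Q(u^0+Y)+o\big)\\
 &\ge-C\kappa+t\big(\Delta(s+o)-C\beta\big).
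\end{align*}
The last line uses
\(\E\|Q(u^0+Y)-s\|_1\le2\epsilon+\theta+\omega/\kappa\le3\beta\). Comparison with
\eqref{eq:upper} yields
\[
 \Delta(s+o)\le2C_0t+C\kappa/t+C\beta .
\]
Choose the parameters so that this is at most \(\eta/4\), and so that
\(\epsilon\le\eta/4\). Since
\(d(\lambda[s],T\lambda[s+o])\le\|s-\widehat B(s+o)\|_1+\Delta(s+o)\), the implication holds
for \(\widehat B\) and all offsets, with probability at least \(2/3\) for large \(n\).

\emph{Step 4: the almost-sure statement.}
Let \(F\) be the infimum of \(\|s-\widehat B(s+o)\|_1\) over the deterministic set of pairs
with \(d(\lambda[s],T\lambda[s+o])\ge\eta\). We may assume this set is nonempty. We have
shown \(\Pr(F\ge\epsilon)\ge2/3\). By \eqref{eq:mcd} and Borel--Cantelli,
\(\liminf F\ge\epsilon\) almost surely. Lemma~\ref{lem:group}(a) gives the proposition
with \(\epsilon/2\) in place of \(\epsilon\).
\end{proof}

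\begin{proof}[Proof of Theorem~\ref{thm:set}(ii) and (iii)]
Part (ii) follows from Proposition~\ref{prop:core} with \(o=0\), Lemma~\ref{lem:T} and
part (i).

For (iii), run two copies of the game on the same network. Laws now live on pairs of
repayments, and the limit map \(T^{(2)}\) uses the same points \((x,v)\) for both
coordinates. The compactness argument of Lemma~\ref{lem:T} and the proof of
Lemma~\ref{lem:group} apply with two-dimensional characteristic functions.
Lemma~\ref{lem:relabel} is unchanged. In Proposition~\ref{prop:core}, integrate over
\(\mathbb R^{2n}\) and choose one scale for all \(2n\) coordinates. The matrix \(M\) then has
two diagonal blocks, each covered by Lemma~\ref{lem:det}. Thus every subsequence of the
empirical laws of \((s_n,s_n')\) has a further subsequence converging to a fixed point of
\(T^{(2)}\).

Let \((S_y,S_y')\) have this limiting law at type \(y\). By assumption \(\E S_y=\E S_y'\)
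almost everywhere, so the difference of the two indices in \eqref{eq:T} has mean zero.
Its variance is \((Hf)(y)/(\gamma+1)\), where \(f(y)=\E(S_y-S_y')^2\). Clipping gives
\(f\le Hf/(\gamma+1)\). Iterating and using \(\rho(H)<\gamma+1\) gives \(f=0\).
\end{proof}

\subsection{Exact equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For two laws let \(f(y)=W_2(\lambda_y,\lambda_y')^2\). Translating both to a common mean
cannot increase \(f\). By the variance calculation above, the corresponding function for
\(TC_m\lambda\) and \(TC_m\lambda'\) is at most \(Hf/(\gamma+1)\). Iterates of \(TC_m\) are
therefore Cauchy in \(d\), and their limit \(\lambda^m\) is the unique fixed point.
Compactness of the range of \(T\), continuity and uniqueness give
\begin{equation}
 m_n\to m\ \text{in }L^2,\quad d(\lambda_n,TC_{m_n}\lambda_n)\to0
 \qquad\Longrightarrow\qquad\lambda_n\to\lambda^m .
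 \label{eq:stable}
\end{equation}
So \(\Theta\) is continuous with relatively compact range. The bijection follows because
\(C_m\lambda=\lambda\) when \(\lambda\) has mean \(m\).

Let \(\mathcal V_n\) be the space of profiles constant on groups. On the closure of
\((-1,2)^n\times(\Omega\cap\mathcal V_n)\) define, for \(u\in[0,1]\),
\[
 \mathcal H_u(s,m)=\Big(B_n\big(\bar s-\G\bar s+\clip m\big),\
 (1-u)\G\bar s+u\,\G\Theta(m)\Big),\qquad\bar s=\clip s .
\]
Both components of any fixed point take values in \([0,1]\). Suppose that for infinitely
many \(n\) some \(\mathcal H_{u_n}\) has a fixed point with \(m_n\in\partial\Omega\).
Proposition~\ref{prop:core}, with offset \(m_n-\G s_n\), gives
\(d(\lambda[s_n],TC_{m_n}\lambda[s_n])\to0\). Along a subsequence, \(\lambda[s_n]\), its mean
\(\G s_n\), \(\Theta(m_n)\) and \(u_n\) all converge. Hence \(m_n\to m\in\partial\Omega\). By
\eqref{eq:stable}, \(\G s_n\to\Theta(m)\), so \(m=\Theta(m)\). This is a contradiction.

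For large \(n\), the maps \(\Id-\mathcal H_0\) and \(\Id-\mathcal H_1\) thus have the same
Brouwer degree. Also \(\G\Theta\to\Theta\) uniformly, because \(\Theta\) has relatively
compact range. So \(\G\Theta\) has no fixed point on \(\partial\Omega\), and we may deform the
first component of \(\mathcal H_1\) to a constant in \([0,1]^n\). The common degree is
\[
 \deg(\Id-\G\Theta,\Omega\cap\mathcal V_n,0)=\deg(\Id-\Theta,\Omega,0)\ne0 .
\]
A fixed point of \(\mathcal H_0\) has \(m=\G s\) and \(s=B_n(s)\). For the last claim, take a
ball whose closure contains only the given fixed point of \(\Theta\).
Theorem~\ref{thm:set}(ii) and the bijection identify every limit point of \(\lambda[s_n]\).
\end{proof}

\subsection{Extremal equilibria}
\label{app:extreme}

\begin{lemma}[All rounds of a monotone iteration]
\label{lem:path}
Fix a ceiling \(k\), a number \(\delta\) with \(1/\delta\in\mathbb N\), and \(\eta>0\). Let \(T^+\)
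be the limit map with marks \(g+2\delta\) and \(k+2\delta\). Almost surely, for all large
\(n\), there are profiles \(0=z^0\le z^1\le\cdots\) such that for every \(r\),
\begin{gather*}
 B_n(z^r)\le z^{r+1},\qquad d_+\big(\lambda[z^{r+1}],T^+\lambda[z^r]\big)\le\eta,\\
 \|z^{r+1}-B_n(z^r)\|_1\le3\delta+\eta,\qquad
 d\big(\lambda[z^{r+1}],T\lambda[z^r]\big)\le3\delta+\eta .
\end{gather*}
\end{lemma}

\begin{proof}
Let \(E_n\) contain the banks whose summand in Lemma~\ref{lem:group}(a) exceeds \(\delta\).
Then \(|E_n|=o(n)\). Put \(Q(u)=\clip(\delta\lceil u/\delta\rceil+\delta)\), which has a finite
range \(\mathcal Y\) and lies between \(\clip(u+\delta)\) and \(\clip(u+2\delta)\). Define
\begin{equation}
 z_j^{r+1}=Q\big(\widehat\U_j(z^r)\wedge\hat k_j\big)\quad(j\notin E_n),\qquad
 z_j^{r+1}=1\quad(j\in E_n).
 \label{eq:path}
\end{equation}
The sequence increases and \(B_n(z^r)\le z^{r+1}\). Let \(\Delta^+\) be the defect for the
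shifted marks. The other three bounds follow once \(\sup_r\Delta^+(z^r)\le\eta/2\).

Fix a small \(\alpha>0\). Call step \(r\) slow if \(z^r\) and \(z^{r+1}\) differ at no more than
\(\alpha n\) banks. Each bank moves at most \(1/\delta\) times, so at most \(1/(\alpha\delta)\)
steps are not slow. Given \(r\), let \(r'\le r\) be the last slow step, or \(r'=0\) if there is
none. Label bank \(j\) by \(\mathbf z_j=(z_j^{r'},\dots,z_j^{r+1})\in\mathcal Y^{L+1}\), where
\(L=r+1-r'\le1+1/(\alpha\delta)\).

For each such \(L\) consider two rules on this alphabet, with \(\mathsf s\) the penultimate
entry of the labels. With probability \(\alpha\), a bank draws a uniform label. Otherwise it
computes entries \(1,\dots,L\) from the input entries \(0,\dots,L-1\) by the first formula in
\eqref{eq:path}. It then draws entry \(0\) uniformly with probability \(\alpha\). With the
remaining probability, entry \(0\) copies entry \(1\) under the first rule and is zero under
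the second. Use the first rule if \(r'\) is slow and the second if not. Then
\[
 q(\mathbf z,\mathbf z)\ge(1-\alpha)^{2n}\Big(\frac\alpha{|\mathcal Y|}\Big)^{\alpha n}
 \Big(\frac\alpha{|\mathcal Y|^{L+1}}\Big)^{|E_n|}=e^{-c(\alpha)n-o(n)},
\]
where \(c(\alpha)\to0\) as \(\alpha\downarrow0\). Lemma~\ref{lem:relabel} applies to these
finitely many rules and gives \(\sup_r\Delta^+(z^r)\le2C_0t+c(\alpha)/t+o(1)\). Choose \(t\)
and then \(\alpha\) small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
The substitution \(s\mapsto\mathbf1-s\) replaces \((g,a,b)\) by \((1-g,a,a-b)\). The argument
below uses only bounded marks with \(a,\bar p\ge0\), so it suffices to treat least
equilibria.

(i) Use Lemma~\ref{lem:path} with \(k=1\). For fixed \(r\), the Lipschitz bounds give
\(\|z^r-B_n^r(0)\|_1\le C_r(\delta+\eta)\) and
\(d(\lambda[z^r],T^r\lambda[0])\le C_r(\delta+\eta)\). Hence
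\(\lambda[B_n^r(0)]\to T^r\lambda[0]\). Now use \(s_n^-\ge B_n^r(0)\) and let \(r\to\infty\).

(ii) Fix \(\delta<1/4\) with \(1/\delta\in\mathbb N\). Shifting \(g\) by \(4\delta\) off \(A\) has no
effect, so \(\bar\lambda=\lambda^-_{4\delta}\) is a solution for the mark \(g+4\delta\). Let
\(\bar Z_y\) be its index. It equals \(g(y)+4\delta\) plus independent sums of positive and
negative jumps. The measure \(\mu_\gamma\) has positive density on \((0,1)\). Each sum is
therefore either zero or has a full half-line as its support. So the support of
\(\bar Z_y\) is an interval. Let \(I_0\) be the set of types for which positive jumps have
zero intensity. The support has upper endpoint \(g(y)+4\delta\) on \(I_0\) and is unbounded
above elsewhere. Set \(k=g\) on \(I_0\) and \(k=1\) elsewhere.

\emph{The ceiling does not affect the least equilibrium.}
The profile \(\bar s(x)=\clip k(x)\) is at most the top of the support of \(\bar\lambda_x\). For
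\(y\in I_0\) it follows that \(P(x,y)\bar p(x)(a(y)\bar s(x)-b(y))\le0\) for almost every \(x\).
This holds almost surely at all pairs of distinct sampled types. Since the sampler
respects zeros, \(\U_j(s)\le g_j\) whenever \(x_j\in I_0\) and \(s_i\le\bar s(x_i)\) for all \(i\).
By induction, the iterates from zero stay below \(\bar s\) and are the same with and without
the ceiling. The profiles of Lemma~\ref{lem:path} therefore satisfy
\(s_n^-\le\lim_rz^r\).

\emph{The law \(\bar\lambda\) is a barrier.}
Write \(X=d_+(\lambda,\bar\lambda)\), and let \(Z_y\) be the index for input \(\lambda\) and mark
\(g\). Quantile coupling gives \(\E[Z_y+4\delta-\bar Z_y]_+\le CX\). For \(u\in(0,1)\), Markov's
inequality yields
\[
 (T^+\lambda)_y(u,1]-\bar\lambda_y(u,1]\le CX/\delta-\beta(y,u),\qquad
 \beta(y,u)=\Pr(u<\bar Z_y\le u+\delta).
\]
If \(\beta(y,u)=0\), the left side is nonpositive. Indeed, the support of \(\bar Z_y\) then
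lies in \([u+\delta,\infty)\) or in \((-\infty,u]\). In the first case \(\bar\lambda_y(u,1]=1\). In
the second, \(y\in I_0\) and \(k(y)+2\delta<u\), so \((T^+\lambda)_y(u,1]=0\). Consequently
\[
 d_+(T^+\lambda,\bar\lambda)\le\frac{CX}\delta\,
 \big|\{(y,u):0<\beta(y,u)<CX/\delta\}\big|\le\frac X2
\]
whenever \(X\) is at most some \(X_0>0\). For \(\eta\le X_0/2\), Lemma~\ref{lem:path} and
induction give \(d_+(\lambda[z^r],\bar\lambda)\le2\eta\) for all \(r\). Thus
\(d_+(\lambda[s_n^-],\lambda^-_{4\delta})\to0\) almost surely. Let \(\delta\downarrow0\) and combine
with part (i).

Finally, \(\lambda_c^\pm\) increase with \(c\). The distance between ordered laws is the
difference of their overall means. A monotone real function has at most countably many
discontinuities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
(i) The index in \eqref{eq:T} has variance at most \(C'/(\gamma+1)\), with \(C'\) independent of
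\(\gamma\). Hence \(\Theta\to B\circ\clip\) uniformly as \(\gamma\to\infty\). The degree on a small
ball about \(s^\star\) is nonzero for large \(\gamma\), and Theorem~\ref{thm:exact} places
\(\G s_n\) in that ball. Theorem~\ref{thm:set}(ii) and the variance bound give
\(\limsup_n\|s_n-\G s_n\|_1\le\sqrt{C'/(\gamma+1)}\).

(ii) The inequality follows from Theorem~\ref{thm:extreme}(i). As \(\gamma\downarrow0\),
\(v\mu_\gamma(dv)\) converges weakly to a unit mass at one, so \(\Phi(t)\to e^{\mathrm it}-1\)
locally uniformly. By the proof of Lemma~\ref{lem:T}, solutions converge along
subsequences to fixed points of \eqref{eq:T} with \(\mu_\gamma\) replaced by that unit mass.
For two such fixed points, let \(q(y)\) be their total variation distance at type \(y\).
Coupling debtors' repayments maximally gives \(q\le1-e^{-f}\), where
\(f(y)=\int P(x,y)q(x)\,dx\). Row normalisation gives \(\int f=\int q\le\int(1-e^{-f})\). Hence
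\(f=0\) and \(q=0\). The least and greatest solutions thus have the same limit.
\end{proof}

\subsection{Failure below the threshold}

\begin{lemma}[An expanding measure of dispersion]
\label{lem:psi}
Let \(\gamma<3\). There are \(c>0\) and an even continuous \(\Psi\), constant on \([1,\infty)\),
such that \(\Psi(x)/x^2\) extends to a positive continuous function and
\[
 \int\Psi(2vx)\,\mu_\gamma(dv)\ge(1+c)\Psi(x)\qquad\text{for }|x|\le1 .
\]
\end{lemma}

\begin{proof}
Put \(\Lambda(p)=\int(2v)^p\mu_\gamma(dv)=2^p\,\E V^{p-1}\), where
\(V\sim\operatorname{Beta}(1,\gamma)\). At \(\gamma=3\) this is \(6\cdot2^p/(p(p+1)(p+2))\), which
decreases from \(2\) to \(1\) on \([1,2]\). For \(p>1\) it is strictly decreasing in \(\gamma\). So
\(\min_{[1,2]}\Lambda>1\) when \(\gamma<3\).

Let \(\psi(x)=x^2(1+(x/x_0)^\beta)^{-1/\beta}\) and \(\Psi(x)=\psi(|x|\wedge1)\). The function
\(\log\psi(e^u)\) has derivative in \([1,2]\) and second derivative at least \(-\beta/4\). For each
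\(x\in(0,1/2]\) there is thus \(p\in[1,2]\) with
\[
 \int\Psi(2vx)\,\mu_\gamma(dv)\ge\Psi(x)\int(2v)^pe^{-\beta(\log2v)^2/8}\,\mu_\gamma(dv).
\]
By Dini's theorem the last integral tends to \(\Lambda(p)\) uniformly on \([1,2]\) as
\(\beta\downarrow0\). Fix \(\beta\) so that its minimum exceeds one. This choice does not involve
\(x_0\).

As \(x_0\downarrow0\), \(\Psi(x)/x_0\) increases to \(|x|\wedge1\). Uniformly for \(x\in[1/2,1]\),
\[
 \frac1{x_0}\int\Psi(2vx)\,\mu_\gamma(dv)\longrightarrow\int(2vx\wedge1)\,\mu_\gamma(dv)
 \ge x\int(2v\wedge1)\,\mu_\gamma(dv).
\]
The last integral exceeds \(\int v\,\mu_\gamma(dv)=1\), and \(\Psi(x)/x_0\le x\). Take \(x_0\) small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let \(\sat\) project onto \([-1,1]\). For a law \(\lambda\), let \(S\) be the repayment of a uniform
type, put \(X=2S-1\) and define \(\mathcal N(\lambda,\sigma)=\E X^2+\sigma^2\). We first show that,
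for some \(r_0>0\),
\begin{equation}
 \mathcal N(\lambda,\sigma)\notin(0,2r_0^2]\qquad
 \text{for all }\sigma\text{ and all }\lambda\in\mathcal E_\gamma(\sigma).
 \label{eq:gap}
\end{equation}
Take a solution with \(\mathcal N\le1\). Let \((Z_u)_{0\le u\le1}\) be the L\'evy process that
starts at \(\pm\sigma\) with equal probabilities and has generator
\[
 \mathcal Lf(z)=\int\E\big[f(z+2vX)-f(z)\big]\mu_\gamma(dv).
\]
Equation \eqref{eq:T} implies that \(X\) has the law of \(\sat Z_1\). We have \(\E Z_1=2\E X\) and
\(\E Z_u^2\le8\mathcal N\). Therefore
\[
 |\E X|=|\E(Z_1-\sat Z_1)|\le\E Z_1^2\le8\mathcal N .
\]
Let \(f\) be even, smooth and compactly supported, with \(f(0)=0\). Taylor's formula gives
\[
 |\mathcal Lf(z)-\mathcal Lf(0)|\le C_f\big(|\E X|+\E X^2\big)|z|\le9C_f\,\mathcal N|z| .
\]
By Dynkin's formula, \(\E f(Z_1)=f(\sigma)+\mathcal Lf(0)+O_f(\mathcal N^{3/2})\).

Take \(\Psi\) from Lemma~\ref{lem:psi}. The function \(\Psi(z)/z^2\) is continuous and vanishes at
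infinity. For any \(\eta>0\), some \(f\) as above thus satisfies \(|f(z)-\Psi(z)|\le\eta z^2\).
Replacing \(f\) by \(\Psi\) changes each term by at most \(C\eta\mathcal N\). Uniformly over
solutions, as \(\mathcal N\to0\),
\[
 \E\Psi(X)=\E\Psi(Z_1)=\Psi(\sigma)+\int\E\Psi(2vX)\,\mu_\gamma(dv)+o(\mathcal N)
 \ge\Psi(\sigma)+(1+c)\E\Psi(X)+o(\mathcal N).
\]
Since \(\Psi(x)/x^2\) is bounded away from zero on \([-1,1]\), this is impossible for small
positive \(\mathcal N\). This proves \eqref{eq:gap}.

(i) In the coordinates \(z=2s-\mathbf1\), equilibria are the zeros of
\[
 (z,\sigma)\longmapsto z-\sat\big(\sigma\xi+2\Pi^\top z\big),
\]
where \(\xi\) is evaluated at the sampled types. This is a continuous odd map from
\(\mathbb R^{n+1}\) to \(\mathbb R^n\). By the Borsuk--Ulam theorem it vanishes somewhere on the
ellipsoid \(\|z\|_2^2+\sigma^2=r^2\). The zero lies in \([-1,1]^n\times[-r,r]\) and gives an exact
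equilibrium with \(\mathcal N(\lambda[s],\sigma)=r^2\). By \eqref{eq:gap}, this differs by at least
\(r^2\) from the value of \(\mathcal N\) at every solution. Since \(\mathcal N\) is \(4\)-Lipschitz in
\(\lambda\), part (i) follows.

(ii) Suppose the conclusion of Theorem~\ref{thm:set}(ii) holds at every \(\sigma\in[-r,r]\). Let
\(\epsilon(\sigma)\) correspond to \(\eta=r^2/16\). Cover \([-r,r]\) by finitely many intervals with
centres \(\sigma\) and radii \(\min\{\epsilon(\sigma),r/8\}\). The equilibrium from part (i) is an
\(\epsilon(\sigma)\)-equilibrium at one of these centres. For large \(n\), that economy then has a
solution with \(|\mathcal N-r^2|\le r^2/4+r^2/4\). This contradicts \eqref{eq:gap}.
\end{proof}

\end{document}
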